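# ELASTIC NET PATHS FOR COX'S PROPORTIONAL HAZARDS MODEL: AN UNCONDITIONAL ALGORITHM AND ITS WORST-CASE LENGTH

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu (2012) extended least angle regression to Cox's proportional hazards model. The main theorem there says that, under a "one at a time" condition, a sequence of ordinary differential equations traces the elastic net solution path. We remove the condition and bound the number of steps. First we give an algorithm that computes an exact path in finitely many steps for every data set, allowing simultaneous events, tangencies, collinear covariates and a zero ridge term. Then we determine the worst-case order of the number of transition points. For a fixed number $p\ge2$ of covariates with values in $\{0,\dots,D\}$, $D\ge 2$, and $d$ distinct failure times, the order is exactly $(dD)^{p-1}$. For least squares, in contrast, the number is bounded in terms of $p$ alone.

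**Key words and phrases:** Cox's proportional hazards model; elastic net; fewnomial bound; LASSO; solution path algorithm; worst-case complexity.

## 1. Introduction

Survival studies usually relate a failure time to covariates $x\in\mathbb R^p$ through the model of Cox (1972), with hazard
$$h(y\mid x)=h_0(y)\exp(x^T\beta).$$
When only some covariates are expected to matter, $\beta$ is often estimated with the LASSO (Tibshirani (1996, 1997)) or the elastic net (Zou and Hastie (2005)). The right penalty level is not known in advance, so one wants the estimate at all levels.

For least squares this problem is well understood. Efron et al. (2004) computed the piecewise linear LASSO path, assuming that predictors enter and leave one at a time. Tibshirani (2013) treated nonunique solutions. Bringmann et al. (2018) removed the "one at a time" condition by solving a nonnegative least squares problem at each transition point, and proved finite termination. They also showed that a poor choice among valid directions can lead to infinitely many steps. Hobson, Butcher, and Lentati (2026) obtained a terminating algorithm under linear constraints, for a positive definite quadratic loss. Mairal and Yu (2012) proved that the worst-case LASSO path has $(3^p+1)/2$ segments.

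Less is known for other losses. Park and Hastie (2007) approximated the Cox path by a predictor-corrector scheme. Wu (2012) described it by ordinary differential equations (ODEs). Theorem 1 of that paper states that the resulting algorithm, which we call CoxLARS, gives the elastic net path under the "one at a time" condition. Its proof uses strict convexity and does not address termination. Zhou and Wu (2014) and Xiao, Wu, and Zhou (2015) carried the ODE approach to other losses and penalties, and Gebken, Bieker, and Peitz (2023) classified the possible kinks of such paths. We know of no unconditional termination theorem for the Cox path, and of no worst-case bound on its number of pieces.

The least squares arguments do not carry over, for two reasons. The gradient and Hessian at a transition point need not determine the next active set (Example 2). Also, a sign pattern can recur, so counting patterns does not count steps.

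This paper addresses both difficulties. Theorem 1 gives an exact, terminating algorithm with no condition on the data. Theorem 2 gives matching upper and lower bounds on the number of transition points for integer covariates. It also shows that, for fixed $p$, real covariates can force order $n^{p-1}$ transition points with $n$ subjects.

Section 2 gives the algorithm and the theorems, and Section 3 states the lemmas behind them. Section 4 works out three examples, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2. Extension of CoxLARS to Arbitrary Data

The data are $(x_l,y_l,\delta_l)$, $l=1,\dots,n$, where $y_l$ is the observed time and $\delta_l$ the failure indicator. Let $X_j\in\mathbb R^n$ be the $j$th column of the covariate matrix. There are $d\ge1$ distinct failure times. The $i$th has $w_i$ failures and risk set $R_i$, with $R_1\supset\dots\supset R_d$. With ties handled as in Breslow (1974), the negative log partial likelihood plus a ridge term is
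$$L(\beta)=\sum_{i=1}^d w_i\log\sum_{l\in R_i}e^{x_l^T\beta}-\sum_{l=1}^n\delta_lx_l^T\beta+\frac\gamma2\|\beta\|_2^2\ \ge 0. \tag{2.1}$$
For fixed $\gamma\ge0$ and all $\lambda>0$ we want to solve
$$\min_\beta\ L(\beta)+\lambda\|\beta\|_1 . \tag{2.2}$$
The index $t$ of Wu (2012) is $-\lambda$. Write $b=\nabla L$ and $M=\nabla^2L$. By convexity, $\beta$ solves (2.2) if and only if
$$|b_j(\beta)|\le\lambda\ \text{ for all } j,\qquad b_j(\beta)=-\lambda\,\mathrm{sign}(\beta_j)\ \text{ if }\beta_j\neq0. \tag{2.3}$$

The quantity $v^TM(\beta)v$ equals $\gamma\|v\|_2^2$ plus a positive combination of weighted variances of $x_l^Tv$ over the risk sets. Hence the null space $\mathcal N$ of $M(\beta)$ does not depend on $\beta$. It is $\{0\}$ if $\gamma>0$. If $\gamma=0$, it consists of the $v$ for which $x_l^Tv$ is constant on $R_1$. Translation by $\mathcal N$ leaves $L$ unchanged, so $b(\beta)\perp\mathcal N$ for all $\beta$.

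Call $A\subset\{1,\dots,p\}$ *admissible* if no nonzero vector of $\mathcal N$ is supported on $A$. Equivalently, $M_{A,A}$ is positive definite everywhere. Subsets of admissible sets are admissible. If $\gamma=0$, an admissible set has at most $n-1$ elements.

For admissible $A$ and $s\in\{\pm1\}^A$, the *branch* $(A,s)$ is the curve $\lambda\mapsto\beta$ defined by
$$b_A(\beta)=-\lambda s,\qquad \beta_{A^c}=0. \tag{2.4}$$
It satisfies the ODE of Wu (2012),
$$\frac{d\beta_A}{d\lambda}=-M_{A,A}(\beta)^{-1}s. \tag{2.5}$$
The *margins* of the branch are the functions $s_j\beta_j$ for $j\in A$, and $\lambda\pm b_j(\beta)$ for $j\notin A$. Where all margins are nonnegative, the branch solves (2.2). A *crossing* of a margin is an isolated zero at which it changes sign.

CoxLARS follows a branch until a margin reaches zero. It then adds the predictor concerned if it was inactive, and removes it if it was active. We change both the stopping rule and the choice of the next branch.

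### 2.1. Choosing the next branch

We build the Taylor expansion of the path in $\tau=\lambda^*-\lambda$ one order at a time. A tied predictor stays undecided until its coefficient or its margin acquires a nonzero term. Put
$$\nu=2^{n(n+3)/2}(4n+p+2)^n .$$
Vectors indexed by a subset of predictors are padded with zeros when needed.

**Algorithm 1.** The input is $\lambda^*>0$ and a solution $\beta^*$ at $\lambda^*$ with admissible support.

1. Let $E=\{j:|b_j(\beta^*)|=\lambda^*\}$, $s_E=-b_E(\beta^*)/\lambda^*$ and $H=M_{E,E}(\beta^*)$. Set $A_0=\mathrm{supp}\,\beta^*$, $U_0=E\setminus A_0$ and $\pi_0(\tau)=\beta^*$.

2. At stage $k=1,2,\dots$, let $g^{(k)}$ be the coefficient of $\tau^k$ in $b_E(\pi_{k-1}(\tau))+(\lambda^*-\tau)s_E$. Solve
$$\min_{v\in\mathbb R^E}\ \tfrac12v^THv+v^Tg^{(k)}\quad\text{subject to}\quad s_jv_j\ge0\ \ (j\in U_{k-1}),\quad v_j=0\ \ (j\notin A_{k-1}\cup U_{k-1}). \tag{2.6}$$
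Take any minimizer $v^{(k)}$ for which $A_k=A_{k-1}\cup\mathrm{supp}\,v^{(k)}$ is admissible. Set
$$z^{(k)}=Hv^{(k)}+g^{(k)},\qquad \pi_k=\pi_{k-1}+v^{(k)}\tau^k,\qquad U_k=\{j\in U_{k-1}:v^{(k)}_j=z^{(k)}_j=0\}.$$

3. Stop at the first $k$ with $U_k=\emptyset$ or $k=\nu$, and return the branch $(A_k,s_{A_k})$.

Stage 1 is the analogue of the direction problem of Bringmann et al. (2018). The idea of resolving complementarity conditions through successive derivatives is familiar from hybrid dynamical systems (van der Schaft and Schumacher (1998)). Here we must also allow a singular $H$ and know when to stop.

### 2.2. The path algorithm

**Algorithm 2.**

1. Put $\lambda_0=\|b(0)\|_\infty$ and $\beta(\lambda)=0$ for $\lambda\ge\lambda_0$.

2. For $m=0,1,\dots$, while $\lambda_m>0$, obtain a branch from Algorithm 1 at $(\lambda_m,\beta(\lambda_m))$ and follow it downward by (2.5). Let $\lambda_{m+1}$ be the infimum of those $\lambda\in(0,\lambda_m)$ for which the branch exists and has nonnegative margins on $[\lambda,\lambda_m]$. Let $\beta(\lambda)$ equal this branch for positive $\lambda\in[\lambda_{m+1},\lambda_m]$.

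The positive $\lambda_m$ are the *transition points*. Their number $K$ is the number of steps.

**Theorem 1.** *For every data set, every $\gamma\ge0$, and every permitted choice of minimizers, Algorithm 2 is well defined and stops after*
$$K\le 2p(2p+1)^n\nu$$
*steps. Its output is continuous on $(0,\infty)$, is analytic between transition points, and solves (2.2) for every $\lambda>0$. If $\gamma=0$, it has at most $n-1$ nonzero components at each $\lambda$. As $\lambda\downarrow0$, it converges to a minimizer of $L$ of least one-norm if $L$ has a minimizer, and $\|\beta(\lambda)\|_1\to\infty$ otherwise.*

For fixed $n$ this bound is polynomial in $p$. The next result shows that the higher stages are needed only for exceptional data. It also justifies the jittering suggested in Remark 2 of Wu (2012).

**Proposition 1.** *Fix the times, the failure indicators and $\gamma$. For Lebesgue almost every covariate matrix, Algorithm 1 always stops at stage 1, and Algorithm 2 makes the same moves as CoxLARS.*

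**Remark 1.** As in Wu (2012), "exact" refers to exact solution of the ODEs and exact tests for zero. The cap $\nu$ is needed because a tie can persist to all orders, as with duplicated covariates and $\gamma=0$.

### 2.3. The number of transition points

Let $K_\gamma(p,d,D)$ be the largest $K$ over data sets of any sample size with covariate vectors in $\{0,\dots,D\}^p$ and $d$ distinct failure times.

**Theorem 2.** *Let $p\ge2$ and $\gamma\ge0$.*

*(a) There is a constant $C_p$, depending only on $p$, such that for all $d\ge1$ and $D\ge2$,*
$$(dD/6)^{p-1}\le K_\gamma(p,d,D)\le C_p(dD)^{p-1}.$$
*For $\gamma=0$ the lower bound needs no tied times, and*
$$K_0(p,d,D)\le4p\{2(d+p)D\}^{p-1}.$$
*Both upper bounds also hold for $D=1$.*

*(b) For every $n\ge2p+1$ there are untied times, failure indicators, and a nonempty open set of real $n\times p$ covariate matrices on which*
$$K\ge\left(\left\lfloor\frac{n-3}{p-1}\right\rfloor-1\right)^{p-1}.$$

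**Remark 2.** In the lower bound examples the solution is unique for every $\lambda$. These bounds therefore apply to any algorithm that lists the pieces of the path. For $\gamma=0$ and $d\ge p$, part (a) determines $K_0^{1/(p-1)}$ up to an absolute constant factor.

## 3. Properties of the Algorithm

We first record that a branch cannot escape to infinity at a positive $\lambda$ while it solves (2.2).

**Lemma 1.** *The set $\Lambda$ of $\lambda>0$ for which (2.4) is solvable is open. On $\Lambda$ the solution is unique, is analytic, and satisfies (2.5). If $0<\lambda'<\lambda^*$, and the branch exists with nonnegative margins on $(\lambda',\lambda^*]$, then $\lambda'\in\Lambda$.*

For least squares, margins are affine in $\lambda$. The following lemma replaces that fact. It rests on the bounds of Khovanskii (1991) and Gabrielov (1995).

**Lemma 2.** *Each margin has at most $\nu$ crossings. A margin that vanishes to order greater than $\nu$ at a point vanishes identically near that point.*

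The second assertion is what allows Algorithm 1 to stop.

**Lemma 3.** *Every stage of Algorithm 1 has a minimizer of the required kind. The returned branch passes through $\beta^*$ at $\lambda^*$. For all $\lambda<\lambda^*$ close enough to $\lambda^*$, its margins are nonnegative and its active coefficients are nonzero.*

These three lemmas give Theorem 1. For integer covariates the count of crossings can be much improved. Define the *size* of a margin of predictor $j$ on the branch $(A,s)$ to be $|A\setminus\{j\}|$.

**Lemma 4.** *Let the covariate vectors lie in $\{0,\dots,D\}^p$, $D\ge1$. A margin of size $a$ has at most $c_a(dD)^a$ crossings, where $c_a$ depends only on $a$. If $\gamma=0$, it has at most $\{(d+a)D\}^a$ crossings.*

For the lower bounds we make the path enter and leave the positive orthant many times. Call a smooth function $F$ on $\mathbb R^p$ *$N$-alternating* if there are $\lambda^{(0)}>\dots>\lambda^{(N)}>0$ and points $\beta^{(0)},\dots,\beta^{(N)}$ such that:

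- $\nabla F(\beta^{(i)})=-\lambda^{(i)}(1,\dots,1)^T$, and $\nabla^2F(\beta^{(i)})$ is positive definite;
- the first $p-1$ components of each $\beta^{(i)}$ are positive;
- the last components $\beta^{(i)}_p$ are nonzero and alternate in sign.

**Lemma 5.** *If $L$ is $N$-alternating, then (2.2) has a unique solution for every $\lambda>0$, and $K\ge N$. A function that is close enough to an $N$-alternating function, in the $C^2$ norm on a large ball, is also $N$-alternating.*

The last lemma builds alternating functions. As in Mairal and Yu (2012), variables are added one by one at decreasing scales. In our construction each variable responds to the previous one through a polynomial with $m$ roots. This multiplies the number of oscillations by $m$, where their factor is 3.

Let $T\beta=(\sum_j\beta_j,\beta_2,\dots,\beta_p)^T$. Fix $\theta^0\in\mathbb R^p$ and a point $\beta^0$ with $\beta^0_1,\dots,\beta^0_{p-1}>0=\beta^0_p$, and use the coordinates
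$$\theta=\theta^0+T(\beta-\beta^0). \tag{3.1}$$

**Lemma 6.** *Let $m\ge1$. Let $\phi_1,\dots,\phi_p$ be smooth functions on $\mathbb R$ with $\phi_k''>0$, $\phi_1'(\theta_1^0)<0$, and $\phi_k'(\theta^0_k)=0$ for $k\ge2$. For each $k<p$ and each real polynomial $P$ of degree $m$, let $\psi_{k,P}(a,a';\varepsilon)$ be smooth for $(a,a')\in\mathbb R^2$ and small $|\varepsilon|$. Suppose that, at $\varepsilon=0$, it vanishes and $\partial^2\psi_{k,P}/\partial\varepsilon\,\partial a'$ has the sign of $P(e^a)$.*

*Then one can choose $P_1,\varepsilon_1,P_2,\varepsilon_2,\dots$ in this order, with each $\varepsilon_k>0$ as small as desired, so that*
$$F=\sum_{k=1}^p\phi_k(\theta_k)+\sum_{k=1}^{p-1}\psi_{k,P_k}(\theta_k,\theta_{k+1};\varepsilon_k)$$
*is $m^{p-1}$-alternating as a function of $\beta$.*

## 4. Numerical Examples

All calculations here are exact. In Examples 1 and 2 we take $p=2$ and $\gamma=0$. A subject with $x=(0,0)$ fails first, and all others are censored later. Thus $L=\log G$ with $G=\sum_l\exp(x_l^T\beta)$. In both examples the covariates span $\mathbb R^2$, so solutions are unique.

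**Example 1.** CoxLARS can fail at an event that involves only one predictor. Give the censored subjects the covariates $(1,2)$, $(0,-4)$, $(-1,-1)$, and four copies of $(-1,0)$. Then $b(0)=(-1/2,-3/8)^T$, and predictor 1 enters at $\lambda_0=1/2$. On its branch, with $u=e^{\beta_1}$,
$$\lambda=\frac{5-u^2}{u^2+2u+5},\qquad \lambda+b_2=\frac{(u-2)^2}{u^2+2u+5},\qquad \lambda-b_2=\frac{6+4u-3u^2}{u^2+2u+5}.$$
So the solution is $(\log u,0)$ for $1\le u\le(2+\sqrt{22})/3\approx2.23$.

At $u=2$, where $\lambda=1/13$, one margin touches zero without crossing. Algorithm 2 passes this point. CoxLARS adds predictor 2 and keeps $\lambda+b_2=0$ on an interval below $1/13$, where the true solution has $\lambda+b_2>0$. Its output is therefore wrong there.

Thus the hypothesis of Theorem 1 of Wu (2012) must be read as excluding tangencies too. The proof of Lemma 1 in that paper rules out an entering derivative of the wrong sign, but not a zero derivative.

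**Example 2.** No rule based only on the current gradient and Hessian can always choose the next branch correctly. Fix $k\ge2$ and $\sigma=\pm1$. Give the censored subjects the covariates
$$\Big(-i,\ -i+\sigma(-1)^i\tbinom ki\Big),\qquad i=0,\dots,k.$$
Since $\sum_i(-1)^i\binom ki=\sum_i(-1)^ii\binom ki=0$, neither $b(0)$ nor $M(0)$ depends on $\sigma$, and $b_1(0)=b_2(0)<0$. On the branch with only predictor 1 active and positive,
$$\lambda+b_2=\sigma(1-e^{-\beta_1})^k/G.$$
So just below $\lambda_0$ the solution has $\beta_2=0$ if $\sigma=1$, and $\beta_2\ne0$ if $\sigma=-1$. The tie is broken only at order $k=n-2$.

**Example 3.** The lower bound in Theorem 2(a) does not extend to $D=1$. Take $p=2$ and binary covariates. The covariance of two binary variables is at most either variance in absolute value, so $|M_{12}|\le\min(M_{11},M_{22})$. By (2.5), no active $|\beta_j|$ decreases as $\lambda$ decreases. The active set therefore grows at each transition point, and $K\le2$ for every $d$.

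## 5. Discussion

The ODE description of the Cox elastic net path extends to all data once ties are resolved by higher-order terms. The resulting path is always finite, but it can be much longer than any least squares path. With two covariates a least squares LASSO path has at most five segments, while a Cox path can have at least $n-4$ transition points.

Several questions remain open. For real covariates and fixed $p$, our bounds leave a gap between order $n^{p-1}$ and $2^{O(n^2)}$. We have not optimized $C_p$, and we have not determined the order for binary covariates when $p\ge3$. The examples for Theorem 2(a) use a very large number of censored subjects, which we do not control. Finally, these are worst-case results in exact arithmetic, and they do not describe typical data or rounding error.

## Appendix

A solution of a square system is *nondegenerate* if the Jacobian there is invertible. Besides Sard's and Bézout's theorems, we use two published results.

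**(KG)** Let $f_1,\dots,f_N$ be real polynomials of degrees at most $m_1,\dots,m_N\ge1$ in $N$ variables and in $n$ exponentials of linear forms in those variables. Then the system $f=0$ has at most
$$2^{n(n-1)/2}m_1\cdots m_N(1+m_1+\dots+m_N)^n$$
nondegenerate real solutions (Khovanskii (1991)). The same number bounds the multiplicity of each isolated complex solution (Gabrielov (1995)). See also Gabrielov and Vorobjov (2004).

**(BK)** If $N$ polynomials in $N$ variables have all their exponents in a lattice polytope $\Pi$, they have at most $N!\,\mathrm{vol}(\Pi)$ isolated common zeros in $(\mathbb C\setminus\{0\})^N$ (Bernstein (1975), Kushnirenko (1976)).

**Proof of Lemma 1.** On vectors supported on $A$, the analytic map $\beta_A\mapsto b_A(\beta)$ has a positive definite Jacobian. It is therefore injective, with open image and analytic inverse. This gives the assertions up to (2.5).

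On $(\lambda',\lambda^*]$ the branch solves (2.2). Since $L\ge0$, it satisfies $\|\beta\|_1\le L(0)/\lambda'$. Any limit point as $\lambda\downarrow\lambda'$ solves (2.4) at $\lambda'$. ∎

**Proof of Lemma 2.** Introduce variables $\omega\in\mathbb R^d$ and $r\in\mathbb R^n$ through
$$\omega_i\sum_{l\in R_i}e^{x_l^T\beta}=1,\qquad r_l=e^{x_l^T\beta}\sum_{i:\,l\in R_i}w_i\omega_i-\delta_l. \tag{A.1}$$
Then $b_j=X_j^Tr+\gamma\beta_j$. In the unknowns $(\beta_A,\omega,r,\lambda)$, the branch is defined by the $d+n$ equations (A.1), of degree two in the sense of (KG), and by $|A|$ linear equations. Their Jacobian with respect to $(\beta_A,\omega,r)$ is invertible, because eliminating $\omega$ and $r$ leaves $M_{A,A}$.

Append the linear equation "margin $=c$". For this square system, the number in (KG) is at most
$$2^{n(n-1)/2}\,4^n\,(4n+p+2)^n=\nu.$$

Take finitely many crossings. Enclose them in disjoint intervals, with the margin having opposite signs at the two ends of each. Let $c$ be a regular value of the margin, close enough to zero. Each interval then contains a simple root of "margin $=c$", and each such root gives a nondegenerate solution of the system. So there are at most $\nu$ crossings.

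Near a point of the branch, the branch equations define a smooth complex curve with coordinate $\lambda$. A zero of the margin of finite order $k$ is therefore an isolated solution of multiplicity $k$ of the system with $c=0$. Hence $k\le\nu$. ∎

**Proof of Lemma 3.** *Existence of minimizers.* If $Hv=0$, then $v\in\mathcal N$. So $v$ is orthogonal to every $b_E(\beta)$, and in particular to $s_E$. Hence $g^{(k)}$ lies in the range of $H$. Up to a constant, the objective in (2.6) is then $\frac12\|H^{1/2}v+g'\|_2^2$ for some $g'$. Its minimum is attained, because a linear image of a polyhedral cone is closed.

Suppose that $A_{k-1}$ is admissible and that a minimizer $v$ makes $A_{k-1}\cup\mathrm{supp}\,v$ inadmissible. Take a nonzero $v'\in\mathcal N$ supported on this set. It has a nonzero entry in $U_{k-1}\cap\mathrm{supp}\,v$. Move $v$ along $v'$ or $-v'$ until an entry in $U_{k-1}\cap\mathrm{supp}\,v$ first reaches zero. This preserves feasibility and the objective. Repeating the move finitely often gives a minimizer of the required kind.

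*The returned branch.* The optimality conditions of (2.6) give
$$z^{(k)}_j=0\quad(j\in A_k),\qquad s_jz_j^{(k)}\ge0\quad(j\in U_{k-1}). \tag{A.2}$$
Let $\kappa$ be the last stage and $A=A_\kappa$. Since $A_0\subset A\subset E$, the returned branch $\tilde\beta$ satisfies $\tilde\beta(\lambda^*)=\beta^*$. By the definitions of $g^{(k)}$ and $z^{(k)}$,
$$b_E(\pi_\kappa(\tau))+(\lambda^*-\tau)s_E=\sum_{k=1}^\kappa z^{(k)}\tau^k+O(\tau^{\kappa+1}). \tag{A.3}$$

Each $j\in A$ lies in $A_k\cup U_k$ for every $k\le\kappa$, so $z_j^{(k)}=0$ for all these $k$. Thus $\pi_\kappa$, which is supported on $A$, satisfies (2.4) up to $O(\tau^{\kappa+1})$. The inverse of $\beta_A\mapsto b_A$ is analytic, so
$$\tilde\beta(\lambda^*-\tau)=\pi_\kappa(\tau)+O(\tau^{\kappa+1}).$$
In particular, (A.3) holds with $\tilde\beta(\lambda^*-\tau)$ in place of $\pi_\kappa(\tau)$. We now check each margin for small $\tau>0$.

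- If $j\in A_0$, then $s_j\tilde\beta_j$ is positive at $\tau=0$.
- If $j$ joined $A$ at stage $k$, then $s_j\tilde\beta_j$ has leading term $s_jv^{(k)}_j\tau^k>0$.
- If $j\notin A$ left the undecided set at stage $k$, then $\lambda+s_jb_j$ has leading term $s_jz_j^{(k)}\tau^k>0$, by (A.2) and (A.3).
- If $j\in U_\kappa$, then $\kappa=\nu$ and $\lambda+s_jb_j=O(\tau^{\nu+1})$. By Lemma 2 this margin is identically zero near $\lambda^*$.

The remaining margins are $\lambda-s_jb_j$ for $j\in E\setminus A$, and $\lambda\pm b_j$ for $j\notin E$. All are positive at $\tau=0$. ∎

**Proof of Lemma 4.** Let the margin belong to predictor $j$, and put $B=A\setminus\{j\}$, so that $|B|=a$. As in the proof of Lemma 2, it suffices to bound the number of simple roots of "margin $=c$".

If the margin is $\lambda+\sigma b_j$ with $\sigma=\pm1$, then at such a root $\beta_j=0$ and $\lambda=c-\sigma b_j$. If it is $\sigma\beta_j$ with $\sigma=s_j$, then $\beta_j=\sigma c$ and $\lambda=-\sigma b_j$. In both cases all coordinates outside $B$ are fixed, and $\lambda$ can be eliminated. Distinct simple roots then give distinct nondegenerate zeros $\beta_B\in\mathbb R^a$ of
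$$f_k=s_kb_k-\sigma b_j+\text{constant},\qquad k\in B.$$
For $a=0$ there is at most one root. For $a\ge1$, label $B$ as $\{1,\dots,a\}$ and put $u_k=e^{\beta_k}$. Then
$$f_k=\sum_{i=1}^d\frac{N_{ki}(u)}{Q_i(u)}+\gamma s_k\beta_k+\text{constant}. \tag{A.4}$$
Here $Q_i=\sum_{l\in R_i}e^{x_l^T\beta}>0$, and $Q_i$ and $N_{ki}$ are polynomials of degree at most $D$ in each variable.

*The case $\gamma=0$.* Add variables $\omega_i$ and equations $\omega_iQ_i(u)=1$, and replace $1/Q_i$ by $\omega_i$ in (A.4). This gives $a+d$ polynomial equations. Their exponents lie in the product of $[0,D]^a$ and the standard $d$-simplex, which has volume $D^a/d!$. Nondegeneracy is preserved, so (BK) gives at most $(a+d)!\,D^a/d!\le\{(d+a)D\}^a$ zeros.

*General $\gamma$.* We use Khovanskii's form of Rolle's argument to remove the linear terms one at a time. Put $Q=u_1\cdots u_a\prod_iQ_i$ and $\Delta=dD+2$. Let $\mathcal R_r$ be the space of functions $P(u)/Q(u)^r$, where $P$ has degree at most $r\Delta$ in each variable. Then
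$$\mathcal R_r\subset\mathcal R_{r+1},\qquad \mathcal R_r\mathcal R_{r'}\subset\mathcal R_{r+r'},\qquad \frac{\partial}{\partial\beta_k}\mathcal R_r\subset\mathcal R_{r+1}.$$
The space $\mathcal R_1$ contains the constants, the fractions in (A.4), and $\rho=\sum_k(u_k+1/u_k)$. Note that $\rho\to\infty$ as $\|\beta_B\|\to\infty$.

Consider systems $f_1,\dots,f_a$ in which each $f_k$ is an element of $\mathcal R_r$ plus a linear function of $\beta_B$, and at most $q$ of the linear parts are nonzero. Let $Z(q,r)$ be the supremum of the number of nondegenerate zeros of such a system. Bézout's theorem gives $Z(0,r)\le(ar\Delta)^a$. We claim that, for $q\ge1$,
$$Z(q,r)\le2Z(q-1,a(r+1)). \tag{A.5}$$
Iterating (A.5) and using $\Delta\le3dD$ gives $Z(a,1)\le c_a(dD)^a$, as required.

To prove (A.5), order the system so that at most $q-1$ of $f_1,\dots,f_{a-1}$ have a linear part. Select any finite number $N$ of nondegenerate zeros. By Sard's theorem we may add small constants to the $f_k$ so that these zeros persist, and zero is a regular value of both $(f_1,\dots,f_{a-1})$ and $(f_1,\dots,f_a)$.

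Then $\Gamma=\{f_1=\dots=f_{a-1}=0\}$ is a smooth curve, closed as a subset of $\mathbb R^a$; for $a=1$ it is $\mathbb R$. Orient it by the nonvanishing tangent field $\xi$ defined by $\xi^Tv=\det(\nabla f_1,\dots,\nabla f_{a-1},v)$. The derivative of $f_a$ along $\xi$ is the Jacobian determinant $J\in\mathcal R_{a(r+1)}$.

From each selected zero, follow $\Gamma$ forward to the next zero of $f_a$, or indefinitely if there is none. This gives $N$ disjoint open arcs. On an arc of the first kind, $J$ has opposite signs at the two ends, so it takes every value near zero. An arc of the second kind leaves every compact set, so $\rho$ takes every large value on it.

Choose a small regular value $c'$ of $J|_\Gamma$ and a large regular value $c''$ of $\rho|_\Gamma$. Each arc contains a nondegenerate zero of $(f_1,\dots,f_{a-1},J-c')$ or of $(f_1,\dots,f_{a-1},\rho-c'')$. This proves (A.5). ∎

**Proof of Lemma 5.** The stability assertion follows from the implicit function theorem at the finitely many points $\beta^{(i)}$.

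If $L$ is $N$-alternating, then $\mathcal N=\{0\}$. So $L$ is strictly convex and solutions are unique. By the implicit function theorem we may move the $\lambda^{(i)}$ slightly so that none is a transition point. The branch with all predictors active and all signs positive has the value $\beta^{(i)}$ at $\lambda^{(i)}$.

If $\beta^{(i)}_p>0$, this value satisfies (2.3), so Algorithm 2 is on that branch at $\lambda^{(i)}$. If $\beta_p^{(i)}<0$, the branch has a negative margin, so Algorithm 2 is not on it. Hence a transition point lies between each consecutive pair of the $\lambda^{(i)}$. ∎

**Proof of Lemma 6.** Choose open intervals $V_k\ni\theta_k^0$ so small that $\beta_1,\dots,\beta_{p-1}>0$ on $V_1\times\dots\times V_p$. Say that a function has $N$ *alternations* if it takes nonzero values of alternating sign at $N+1$ increasing arguments. Let $F_k$ be the sum of the terms of $F$ that involve only $\theta_1,\dots,\theta_k$.

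We construct by induction a continuous curve $\theta(\lambda)\in V_1\times\dots\times V_k$, on a fixed compact interval $I\subset(0,\infty)$, such that:

- $\nabla F_k(\theta(\lambda))=(-\lambda,0,\dots,0)^T$;
- $\nabla^2F_k(\theta(\lambda))$ is positive definite;
- $\theta_k(\lambda)-\theta_k^0$ has $m^{k-1}$ alternations.

For $k=1$, solve $\phi_1'(\theta_1)=-\lambda$ on a short interval $I$ centered at $-\phi_1'(\theta_1^0)$.

Given the curve for $k<p$, take $\eta>0$ smaller than $|\theta_k(\lambda)-\theta^0_k|$ at all the alternation points. Choose $P_k$ with $m$ simple positive roots whose logarithms lie in $(\theta^0_k-\eta,\theta_k^0+\eta)$. Between consecutive alternation points, $\theta_k(\lambda)$ traverses this whole interval. By the intermediate value theorem, $P_k(e^{\theta_k(\lambda)})$ has $m$ alternations on each traversal, starting and ending at those two points. It therefore has $m^k$ alternations on $I$.

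At $\varepsilon_k=0$ we have $F_{k+1}=F_k+\phi_{k+1}$. The curve $(\theta(\lambda),\theta^0_{k+1})$ then solves the gradient equation for $F_{k+1}$, with a block diagonal, positive definite Hessian. By the implicit function theorem and compactness of $I$, the curve persists for small $\varepsilon_k$. It stays in the box, and the Hessian stays positive definite.

Differentiating the last gradient equation at $\varepsilon_k=0$ gives
$$\theta_{k+1}(\lambda)-\theta^0_{k+1}=-\frac{\varepsilon_k}{\phi_{k+1}''(\theta^0_{k+1})}\,\frac{\partial^2\psi_{k,P_k}}{\partial\varepsilon\,\partial a'}\big(\theta_k(\lambda),\theta^0_{k+1};0\big)+O(\varepsilon_k^2),$$
where the right side uses the unperturbed curve. So the left side has $m^k$ alternations for all small $\varepsilon_k>0$. This completes the induction.

Finally, (3.1) gives $\nabla_\beta F=T^T(-\lambda,0,\dots,0)^T=-\lambda(1,\dots,1)^T$ and $\beta_p=\theta_p-\theta^0_p$. ∎

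**Proof of Theorem 1.** The starting point $\beta=0$ solves (2.2) for $\lambda\ge\lambda_0$ and has admissible support. Suppose that $\lambda_m>0$ and that $\beta(\lambda_m)$ is a solution with admissible support. By Lemma 3 the next branch continues the path, and $\lambda_{m+1}<\lambda_m$.

If $\lambda_{m+1}>0$, Lemma 1 shows that the branch exists in a neighborhood of $\lambda_{m+1}$. By continuity it is a solution at $\lambda_{m+1}$, with admissible support. By the definition of $\lambda_{m+1}$, some margin takes negative values arbitrarily close below it. That margin is analytic and nonnegative just above $\lambda_{m+1}$, so it has a crossing there. Likewise, a positive $\lambda_0$ is a crossing for the branch with $A=\emptyset$. Thus every transition point is a crossing of a margin of a branch that the algorithm uses.

We now count those branches, including the empty one. If $\gamma=0$, there are at most $\sum_{a<n}\binom pa2^a\le(2p+1)^n$.

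If $\gamma>0$, Lemma 3 shows that each branch used corresponds to the sign vector of some solution. With $r$ as in (A.1), condition (2.3) says that $\beta_j\neq0$ exactly when $|X_j^Tr|>\lambda$, and that then $\mathrm{sign}(\beta_j)=-\mathrm{sign}(X_j^Tr)$. Shrinking $r/\lambda$ slightly toward zero preserves these comparisons. It also moves the point into an open cell of the arrangement of at most $2p$ hyperplanes $\{\zeta\in\mathbb R^n:X_j^T\zeta=\pm1\}$. The cell determines the sign vector, and there are at most $\sum_{a\le n}\binom{2p}a\le(2p+1)^n$ cells.

Each branch has at most $2p$ margins, so Lemma 2 gives $K\le2p(2p+1)^n\nu$. In particular, the algorithm reaches $\lambda_K=0$. Continuity, analyticity, optimality and the bound on the support follow from the construction.

Since $\|b(\beta(\lambda))\|_\infty\le\lambda$, every limit point as $\lambda\downarrow0$ minimizes $L$. If $L$ has no minimizer, it follows that $\|\beta(\lambda)\|_1\to\infty$. Otherwise, comparing objectives gives $\|\beta(\lambda)\|_1\le\|\hat\beta\|_1$ for every minimizer $\hat\beta$. So limit points exist and have least one-norm. They are supported on the last active set $A$ and satisfy $b_A=0$. Since $\beta_A\mapsto b_A$ is injective, there is only one. ∎

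**Proof of Proposition 1.** We first show that for almost every covariate matrix, on every branch, the margins of inactive predictors have only simple zeros and no two of them vanish together.

Fix $(B,s)$ and the columns in $B$. These determine admissibility, the set $\Lambda$, and the vector $r(\lambda)$ in (A.1). For $j\notin B$ we have $b_j=X_j^Tr(\lambda)$. Write $X_j=ce$ with $c>0$ and $e$ a unit vector. By Sard's theorem, for almost every $c$ the numbers $\pm1/c$ are regular values of $e^Tr(\lambda)/\lambda$.

So for almost every $X_j$, the margins of $j$ have only simple zeros. These zeros are countable, and $r(\lambda)\ne0$ at each. For any other inactive $k$, almost every $X_k$ then has $|X_k^Tr(\lambda)|\ne\lambda$ at all of them. The exceptional sets are projections of locally closed sets and hence measurable, so Fubini's theorem proves the claim.

Now suppose that the path, descending along $(A,s)$, reaches a zero of a margin. Let $B$ be the support at that point. The claim, applied to the branch on $B$, gives $E=B\cup\{j\}$ for a single $j\notin B$. So $A$ is $B$ or $E$.

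The zero of $\lambda+s_jb_j$ on the branch on $B$ is simple. By (2.5), this means that no $v$ supported on $B$ satisfies $(Mv)_E=s_E$. If $A=E$, this excludes $d\beta_j/d\lambda=0$. So in either case the margin has a crossing, and the step ends here.

Since $g^{(1)}=-s_E$, the same fact excludes $v_j^{(1)}=z_j^{(1)}=0$, so Algorithm 1 stops at stage 1. The new active set is $B$ or $E$. It differs from $A$, because the old branch has a negative margin just below the crossing. Thus $j$ changes status, as it does in CoxLARS. ∎

**Proof of Theorem 2.** *Upper bounds.* A margin of size $a$ is specified by $j$, the sign $\sigma$, whether $j$ is active, and the signed set $B$. There are at most $4p\binom{p-1}a2^a$ of them, and $a\le p-1$. Every transition point is a crossing, so Lemma 4 gives $K\le C_p(dD)^{p-1}$. For $\gamma=0$ it gives
$$K\le4p\sum_{a=0}^{p-1}\binom{p-1}a\{2(d+p-1)D\}^a\le4p\{2(d+p)D\}^{p-1}.$$

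*Lower bound in (a).* If $d=1$ and $D=2$, the bound is below one, and any data set with $b(0)\ne0$ suffices. For instance, take a failure at the origin followed by censored subjects at the unit vectors. Otherwise put
$$(d',h)=\begin{cases}(d,\ \lfloor(D-1)/2\rfloor),&D\ge3,\\ (\lfloor d/2\rfloor,\ 1),&D=2,\end{cases}\qquad m=d'h.$$
Then $m\ge\max(1,dD/6)$ and $m+1\le dD$.

By partial fractions, for each polynomial $P_k$ of degree $m$ there are polynomials $P_{ik}$ of degree at most $h$ with
$$\frac{P_k(u)}{\prod_{i=1}^{d'}(u+i)^h}=\sum_{i=1}^{d'}\frac{P_{ik}(u)}{(u+i)^h}.$$
Now let $u_k=e^{\theta_k}$. For $i\le d'$ define
$$S_{ik}=(u_k+i)^h(1+u_{k+1})+\varepsilon_kP_{ik}(u_k)u_{k+1}\quad(k<p),\qquad S_{ip}=(u_p+i)^h,$$
and put
$$F=\sum_{i,k}\log S_{ik}-m\theta_1-\sum_{k\ge2}\theta_k.$$
This has the form required in Lemma 6, with
$$\phi_1(a)=h\sum_i\log(e^a+i)-ma,\qquad \phi_k(a)=h\sum_i\log(e^a+i)+d'\log(1+e^a)-a\quad(k\ge2),$$
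$$\psi_{k,P_k}=\sum_i\log\Big(1+\varepsilon\,\frac{P_{ik}(u_k)}{(u_k+i)^h}\,\frac{u_{k+1}}{1+u_{k+1}}\Big).$$

We check the hypotheses. All $\phi_k''$ are positive, and $\phi_1'<0$ everywhere. For $k\ge2$, $\phi_k'$ increases from $-1$ to $m+d'-1>0$, so it has a zero $\theta_k^0$. The mixed derivative of $\psi_{k,P_k}$ at $\varepsilon=0$ is
$$\frac{P_k(u_k)}{\prod_i(u_k+i)^h}\cdot\frac{u_{k+1}}{(1+u_{k+1})^2},$$
which has the sign of $P_k(u_k)$. Take $\theta_1^0=0$ and $\beta^0=(1,\dots,1,0)^T$. Lemma 6 makes $F$ an $m^{p-1}$-alternating function. We take each $\varepsilon_k$ small enough that all coefficients of the $S_{ik}$ are nonnegative.

Next we group the factors into $d$ polynomials.

- If $D\ge3$, let $Q_i=\prod_kS_{ik}$. Its degree is at most $h$ in $u_1$ and at most $h+1$ in each other variable.
- If $D=2$, let $Q_{2i-1}=\prod_{k\text{ odd}}S_{ik}$ and $Q_{2i}=\prod_{k\text{ even}}S_{ik}$, and let $Q_d=1$ if $d$ is odd. These have degree at most one in each variable.

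By (3.1), the monomial $\prod_ku_k^{\alpha_k}$ is a positive multiple of $e^{x^T\beta}$, with $x=(\alpha_1,\alpha_1+\alpha_2,\dots,\alpha_1+\alpha_p)^T$. In both cases $x\in\{0,\dots,D\}^p$. Thus
$$F=\sum_{i=1}^d\log Q_i-c^T\beta+\text{constant},\qquad Q_i=\sum_{x\in\{0,\dots,D\}^p}q_{ix}e^{x^T\beta},$$
with $q_{ix}\ge0$ and $c=(m,m+1,\dots,m+1)^T$.

We now realize $F$ as a limit of Cox losses. Since $m+1\le dD$, we can write $c$ as a sum of $d$ vectors in $\{0,\dots,D\}^p$. Give these vectors to $d$ subjects who fail at distinct times. After the $i$th failure and before any later one, censor $\lfloor C^{d+1-i}q_{ix}\rfloor$ subjects with covariate vector $x$, for each $x$, at distinct times.

As $C\to\infty$, the $i$th risk set sum divided by $C^{d+1-i}$ tends to $Q_i$ coefficientwise. Up to additive constants, the loss $L_0$ with $\gamma=0$ therefore tends to $F$ in $C^2$ on compact sets. By Lemma 5, $L_0$ is $m^{p-1}$-alternating for large $C$, and $K\ge m^{p-1}$.

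For $\gamma>0$, replace each subject by $w$ identical copies. This leaves $d$ unchanged and gives
$$L/w=L_0+\frac{\gamma}{2w}\|\beta\|_2^2+\text{constant}.$$
For large $w$, Lemma 5 again gives $K\ge m^{p-1}$.

*Lower bound in (b).* Let $m=\lfloor(n-3)/(p-1)\rfloor-1\ge1$ and $n_0=n-(p-1)(m+1)-2\ge1$. For $0\le i\le m$, put $a_{1i}=i-m$, and put $a_{ki}=i-m+1/4$ for $2\le k<p$. Write $P_k(u)=\sum_ic_{ki}u^i$, and define
$$G=n_0+\sum_{k=1}^{p-1}\sum_{i=0}^m\exp(a_{ki}\theta_k+\varepsilon_kc_{ki}\theta_{k+1})+e^{\theta_p}+e^{-\theta_p}.$$
This has the form required in Lemma 6, with $\phi_k(a)=\sum_ie^{a_{ki}a}$ for $k<p$, with $\phi_p(a)=n_0+e^a+e^{-a}$, and with
$$\psi_{k,P_k}(a,a';\varepsilon)=\sum_ie^{a_{ki}a}(e^{\varepsilon c_{ki}a'}-1).$$
The mixed derivative at $\varepsilon=0$ is $e^{a_{k0}a}P_k(e^a)$.

All $\phi_k''$ are positive, $\phi_1'<0$ everywhere, and $\theta_p^0=0$. For $2\le k<p$ we have $\phi_k'(0)<0$ and $\phi_k'(a)\to\infty$ as $a\to\infty$, so $\theta_k^0>0$. Choose $\theta_1^0>\sum_{k\ge2}\theta_k^0$ and $\beta^0=T^{-1}\theta^0$. Then $\beta^0$ has the required signs, and (3.1) reads $\theta=T\beta$. Lemma 6 gives an $m^{p-1}$-alternating function
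$$G=\sum_{l=1}^ne^{x_l^T\beta},\qquad x_1=0.$$

Let subject 1 fail first, and censor the others at distinct later times. For $\gamma=0$ we have $L=\log G$. The Hessian of $G$ is positive definite, so the $x_l$ span $\mathbb R^p$. Since $x_1=0$, it follows that $\mathcal N=\{0\}$.

At the alternation points of $G$, the gradient of $\log G$ is again a negative multiple of $(1,\dots,1)^T$. For any strictly convex function, the multipliers $\lambda$ at such points decrease strictly as $\sum_j\beta_j$ increases, by strict monotonicity of the gradient. So the points occur in the same order for $G$ and for $\log G$, and $\log G$ is $m^{p-1}$-alternating.

For $\gamma>0$, multiply all covariates by a large constant $C$. Then
$$L(\beta/C)=\log G(\beta)+\frac{\gamma}{2C^2}\|\beta\|_2^2,$$
so $L$ is again $m^{p-1}$-alternating. In both cases Lemma 5 gives $K\ge m^{p-1}$ on a neighborhood of the constructed covariate matrix. ∎

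## References

Bernstein DN. The number of roots of a system of equations. Funct. Anal. Appl. 1975; 9:183–185.

Breslow N. Covariance analysis of censored survival data. Biometrics. 1974; 30:89–99.

Bringmann B, Cremers D, Krahmer F, Möller M. The homotopy method revisited: computing solution paths of ℓ1-regularized problems. Math. Comp. 2018; 87:2343–2364.

Cox DR. Regression models and life-tables (with discussion). J. Roy. Statist. Soc. Ser. B. 1972; 34:187–220.

Efron B, Hastie T, Johnstone I, Tibshirani R. Least angle regression (with discussion). Ann. Statist. 2004; 32:407–499.

Gabrielov A. Multiplicities of Pfaffian intersections, and the Łojasiewicz inequality. Selecta Math. 1995; 1:113–127.

Gabrielov A, Vorobjov N. Complexity of computations with Pfaffian and Noetherian functions. In: Normal Forms, Bifurcations and Finiteness Problems in Differential Equations. Kluwer; 2004.

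Gebken B, Bieker K, Peitz S. On the structure of regularization paths for piecewise differentiable regularization terms. J. Global Optim. 2023; 85:709–741.

Hobson M, Butcher L, Lentati L. CLASSO: a practical primal path-following algorithm for the constrained LASSO. 2026; arXiv:2610.17024.

Khovanskii AG. Fewnomials. Translations of Mathematical Monographs 88. American Mathematical Society; 1991.

Kushnirenko AG. Newton polytopes and the Bezout theorem. Funct. Anal. Appl. 1976; 10:233–235.

Mairal J, Yu B. Complexity analysis of the Lasso regularization path. Proc. 29th International Conference on Machine Learning. 2012; arXiv:1205.0079.

Park MY, Hastie T. L1-regularization path algorithm for generalized linear models. J. Roy. Statist. Soc. Ser. B. 2007; 69:659–677.

Tibshirani R. Regression shrinkage and selection via the lasso. J. Roy. Statist. Soc. Ser. B. 1996; 58:267–288.

Tibshirani R. The lasso method for variable selection in the Cox model. Statistics in Medicine. 1997; 16:385–395.

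Tibshirani RJ. The lasso problem and uniqueness. Electron. J. Statist. 2013; 7:1456–1490.

van der Schaft AJ, Schumacher JM. Complementarity modeling of hybrid systems. IEEE Trans. Automat. Control. 1998; 43:483–490.

Wu Y. Elastic net for Cox's proportional hazards model with a solution path algorithm. Statist. Sinica. 2012; 22:271–294.

Xiao W, Wu Y, Zhou H. ConvexLAR: an extension of least angle regression. J. Comput. Graph. Statist. 2015; 24:603–626.

Zhou H, Wu Y. A generic path algorithm for regularized statistical estimation. J. Amer. Statist. Assoc. 2014; 109:686–699.

Zou H, Hastie T. Regularization and variable selection via the elastic net. J. Roy. Statist. Soc. Ser. B. 2005; 67:301–320.
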